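# Nonlinearity is Not a Remedy Either: Sharp Limits of Signed Message Passing and the Optimal Number of Chunks

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed Message Passing (SMP), which gives each edge one real weight, is a standard tool for heterophilic graphs. Liang et al. (2024) argued that its aggregator is an information bottleneck when there are $C>2$ classes, and proposed to aggregate neighbors into several chunks. It has remained open whether width, nonlinearity or better weights remove the bottleneck, and how many chunks are needed. We answer both questions for sparse block models with edge marks and large average degree. Networks may have arbitrary width and update maps, and each aggregated sum carries a noise much smaller than its natural fluctuations. For networks without self-connections on directed graphs, we find the exact threshold at which SMP forgets weak features. It is optimal for two classes, and misses the optimum by a factor of exactly $C-1$ in the worst case. With $C$ chunks the optimum is always reached, and fewer do not suffice. With residual connections and general attention on undirected graphs, the bottleneck becomes a cost in depth: in a worst-case model, amplifying features of strength $\varepsilon$ with $r<C$ weights per edge takes $\Theta((C/r)\log(1/\varepsilon))$ layers.

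## 1 Introduction

Graph Neural Networks (GNNs) classify a node by repeatedly summing messages from its neighbors. On heterophilic graphs, a popular design multiplies each message by a weight that may be negative (Bo et al., 2021; Yan et al., 2022). This is Signed Message Passing (SMP).

Liang et al. (2024) showed that linear SMP, even with correct signs, shrinks the distances between class means when there are more than two classes. They attributed this to the reduction of a neighborhood to one weighted sum. Their multiset-to-multiset (*m-2-m*) scheme instead distributes the neighbors over several chunks using soft labels. In their ablation study, it worked best with as many chunks as classes.

However, a shrinking distance can be rescaled, so it does not show that information is lost. A wide nonlinear network might also simulate several chunks inside one sum. Moreover, the known oversmoothing guarantee for *m-2-m* assumes that neighbors are partitioned by their true classes.

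We prove that the bottleneck is information-theoretic, and we determine its size. Our contributions are the following.

- **Analysis:** We find the exact oversmoothing threshold of nonlinear SMP without self-connections, at any width (Theorem 2.4). The main tool is a dimension-free lemma showing that a slightly noisy sum retains only linear statistics of its terms.
- **Method:** We construct soft labels that use no true classes and attain the best possible threshold with $C$ chunks (Theorem 3.1). In the worst case, $\mathcal C\le C$ chunks deliver exactly the fraction $(\mathcal C-1)/(C-1)$ of the available signal-to-noise ratio.
- **Depth:** With residual connections, backtracking and attention that reads both endpoints, we prove a trade-off between depth and the number of weights that is tight up to an absolute constant (Theorems 2.5 and 3.2).

## 2 Limitations of Signed Message Passing

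We show two limitations of SMP: it loses class information, and avoiding this loss costs depth. All proofs are in Appendix A.

### 2.1 Preliminaries

**Basic terminology.** Put $n=C-1$. Represent the classes by vectors $\phi_1,\dots,\phi_C\in\mathbb R^n$ with $\phi_a^\top\phi_b=C\mathbf 1_{a=b}-1$. For a uniform class $y$, we have $\mathbb E\phi_y=0$ and $\mathbb E\phi_y\phi_y^\top=\mathrm{Id}$. For an observation $H$, define
$$m(H)=\mathbb E[\phi_y\mid H],\qquad X(H)=\mathbb E[mm^\top],\qquad I(H)=\operatorname{tr}X(H).$$
If $q$ is the posterior of $y$, then $|m|^2=C\sum_aq_a^2-1$. So $I$ is the $\chi^2$-information, and the best accuracy of a classifier based on $H$ satisfies
$$\frac{1+I}{C}\le \operatorname{acc}\le\frac1C+\sqrt{\frac IC}.\tag{1}$$

**Graph model.** In the contextual stochastic block model (CSBM) of Liang et al., each edge carries a sign that depends on the classes of its endpoints. We allow any finite set of such *marks*, each giving weak evidence.

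**Definition 2.1 (Marked CSBM).** Fix a positive probability vector $\mu$ on a finite set of marks, a $\mu$-preserving involution $\ell\mapsto\bar\ell$ (edge reversal), and $n\times n$ matrices with $A(\bar\ell)=A(\ell)^\top$. The $N$ nodes have independent uniform classes $y_i$. Their features $x_i$ are drawn independently from laws that depend only on $y_i$. Node $j$ is a neighbor of $i$, with mark $\ell_{ij}=\ell$, with probability
$$\frac dN\,\mu(\ell)\Big(1+\frac{\phi_{y_i}^\top A(\ell)\phi_{y_j}}{\sqrt d}\Big).$$
In the *directed* model, ordered pairs are sampled independently. In the *undirected* model, unordered pairs are, and $\ell_{ji}=\bar\ell_{ij}$.

The degree $d$ is a constant, large enough that these probabilities are nonnegative. We always let $N\to\infty$ first. The neighborhood of a node then converges to a Poisson tree, on which all quantities are evaluated.

**Definition 2.2 (Networks).** A network starts from states $h_i^0=F_0(x_i)$ and computes
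$$Z_i^k=\sum_{j\in\mathcal N(i)}U_k(\ell_{ij},h_j^{k-1},h_i^{k-1})+\sigma\xi_i^k,\qquad h_i^k=F_k(h_i^{k-1},Z_i^k).$$
The messages $U_k$ lie in the unit ball of a Euclidean space of any dimension. The $\xi_i^k$ are independent standard Gaussian vectors. The updates $F_k$ are arbitrary measurable maps and may use private randomness. The network has **order $r$** if every message map has the form
$$U_k=v_0+\sum_{t=1}^rw_tv_t,$$
where the vectors $v_t$ depend on the two states, and the scalar weights $w_t$ depend on the two states and the mark. It is an **SMP** network if $r=1$ and $v_0=0$. It is **plain** if it runs on the directed model and $U_k,F_k$ ignore $h_i^{k-1}$.

Attention with $r$ heads has order $r$, since a softmax normalizer can be sent as an extra coordinate. An *m-2-m* layer with $\mathcal C$ chunks sends $(w_1v,\dots,w_{\mathcal C}v)$, where the soft labels $w_t\ge0$ sum to one. It therefore has order $\mathcal C-1$. We write $I_K=I(h_i^K)$.

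**Role of the noise.** Some limit on precision is necessary for any lower bound. With $\sigma=0$, finitely many states, one-hot values and rationally independent weights, one sum encodes the whole marked neighborhood (compare Xu et al., 2019). A sum of $d$ unit messages can fluctuate by $\sqrt d$, and our first theorem needs only $\sigma=\sqrt{\log d}$.

**Two signal-to-noise ratios.** Let $\Phi(X)=\mathbb E_\mu[AXA^\top]$ act on symmetric matrices, and set
$$\rho=\max_{\|X\|_F=1}\|\Phi(X)\|_F,\qquad \rho_1=\max_{|u|=|u'|=1}\mathbb E_\mu(u^\top Au')^2 .$$
The first is the known Kesten–Stigum parameter (Section 5). We will show that the second is the part of it available to SMP.

Our main example is the **permutation model**. Here $\mu$ is uniform on the permutations of the classes, $\bar\ell=\ell^{-1}$, and $A(\ell)\phi_b=\theta\phi_{\ell(b)}$. Each edge type thus favors its own pairing of classes. For $C=2$, the two marks are the two signs.

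**Proposition 2.3 (Size of the gap).**

(a) Always $\rho_1\le\rho\le(C-1)\rho_1$.

(b) In the permutation model, $\mathbb EA=0$, $\rho=\theta^2$ and $\rho_1=\theta^2/(C-1)$.

(c) If all $A(\ell)$ are multiples of one symmetric matrix, then $\rho_1=\rho$. Conversely, $\rho_1=\rho$ forces all products $A(\ell')A(\ell)$ to share an eigenvector.

### 2.2 Limitation 1: Loss of Class Information

**Setup.** We measure oversmoothing by the decay of $I_K$. By (1), if $I_K\to0$ then no normalization or readout beats guessing.

For positive results, we assume $X(x)\succ0$ and $\sigma=o(\sqrt d)$. The first condition holds, for example, for $x\sim\mathcal N(\sqrt\varepsilon\phi_y,\mathrm{Id})$ with any $\varepsilon>0$. A class of networks **retains information $c$** if, for every such feature law and noise level and every $\delta>0$, it contains for all large $d$ a network with $\liminf_KI_K\ge c-\delta$.

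**Theoretical result.** Let
$$\beta_C=\frac{2C\log C}{C-1}-2 .$$
Then $\beta_C>1.29$ for $C\ge3$, and $\beta_C\sim2\log C$.

**Theorem 2.4 (Oversmoothing threshold).** Consider plain networks. In (a) and (b), assume that $\sigma^2\ge\log d$, that the order is $r$, and that $v_0=0$ or $\mathbb EA=0$. The constants $d_0$ and $\varepsilon_0>0$ depend only on $\mu,A,r,\lambda$.

(a) If $r\rho_1<\lambda<1$, $d\ge d_0$ and $I(x)\le\varepsilon_0$, then $I_K\le\lambda^KI(x)$ for all $K$.

(b) If $r\rho_1<\beta_C/(C-1)$ and $d\ge d_0$, then $I_K\to0$ exponentially for all features, including $x_i=y_i$.

(c) If $\rho<\lambda<1$ and $I(x)\le\varepsilon_0$, then $I_K\le\sqrt n\,\lambda^KI(x)$ for every order and every $\sigma\ge0$.

(d) If $\rho_1>1$, then plain SMP networks retain information $1-1/\rho_1$.

By (a) and (d), the threshold of SMP for weak features is exactly $\rho_1=1$. Width, nonlinearity and state-dependent weights cannot move it.

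### 2.3 Limitation 2: Memory Costs Depth

**Setup.** A node that remembers its state can collect different weighted sums in different layers, and so imitate chunks. Residual connections, attention that reads the receiver, and backtracking on undirected graphs all provide memory. We now allow all three.

Consider the undirected permutation model with $\theta=3$ and features $x\sim\mathcal N(\sqrt\varepsilon\phi_y,\mathrm{Id})$. Let $1\le r\le C-1$, and let $\sigma=\sigma(d)$ satisfy $d^{1/3}\ll\sigma\ll d^{1/2}$. States take finitely many values, with no bound on how many.

**Theorem 2.5 (Depth lower bound).** In this setup, let $\varepsilon\le\varepsilon_0(C)$. For all large $d$, every network of order $r$ and depth
$$K\le\frac{C-1}{600\,r}\log\frac1\varepsilon$$
has accuracy at most $1/C+3\varepsilon^{1/4}$.

## 3 Multiset to Multiset Message Passing

### 3.1 Motivation

The evidence that neighbor $j$ gives about the class of $i$ is the vector $A(\ell_{ij})m(h_j)\in\mathbb R^{C-1}$. One weight can carry one of its coordinates. A soft label over $C$ chunks has $C-1$ degrees of freedom, so it can carry them all. This suggests assigning a neighbor to chunks according to what it says about the *receiver's* class.

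### 3.2 Proposed Method

**Method details.** Let $2\le\mathcal C\le C$ and $r=\mathcal C-1$. The state of a node is a pair $(m,T)$. Here $m$ is the posterior mean of $\phi_y$ given the node's latest aggregate (initially, given its feature), and $T$ is a fresh uniform $r$-subset of $[n]$.

Let $X=\mathbb E[mm^\top]$, a constant of the layer, and fix an orthonormal eigenbasis of $\Phi(X)$. Let $E_T$ be the $r\times n$ matrix whose rows are the basis vectors indexed by $T$. Take $\psi_1,\dots,\psi_{\mathcal C}\in\mathbb R^r$ with $\psi_t^\top\psi_{t'}=\mathcal C\mathbf 1_{t=t'}-1$. The soft labels are
$$w_t=\frac{1+\gamma\,\psi_t^\top E_TA(\ell)m}{\mathcal C},\qquad \gamma=\frac1{2n\max_\ell\|A(\ell)\|}.\tag{2}$$
They are positive and sum to one. The value vector is the one-hot code of $T$. For $\mathcal C=C$ there is only one $T$, so a message consists of just $C$ numbers.

**Theorem 3.1 (Guarantee for $\mathcal C$ chunks).** If $\lambda=\frac{\mathcal C-1}{C-1}\rho>1$, then the plain *m-2-m* networks (2) retain information $1-1/\lambda$. In the permutation model, they retain information $(C-1)(1-1/\lambda)$.

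With Theorem 2.4(c), this shows that $C$ chunks attain the optimal weak-feature threshold $\rho=1$ in every marked CSBM.

**Theorem 3.2 (Matching depth).** In the setup of Section 2.3, let $\varepsilon<1$. For all large $d$, some network of order $r$ and depth $\lceil (C-1)/r\rceil\lceil\log_3(2/\varepsilon)\rceil$ has accuracy at least $\frac12+\frac1{2C}$.

## 4 Consequences

**When is one weight enough?** For plain networks and weak features, SMP has the optimal threshold exactly when $\rho_1=\rho$. By Proposition 2.3(c), this includes two classes, graphs without marks, and noisy "same or different" signs in the symmetric CSBM. So having many classes does not by itself cause a bottleneck. The cause is that different edges relate the classes in different ways.

**How many chunks are needed?** In the permutation model, Theorems 2.4 and 3.1 place the weak-feature threshold of plain networks with $\mathcal C\ge2$ chunks exactly at
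$$\theta^2=\frac{C-1}{\min(\mathcal C,C)-1}.$$
Every additional chunk helps until $\mathcal C=C$, and none lowers the threshold after that. This is consistent with the ablation of Liang et al.

**How large can the difference be?** Take $C\ge3$, $1<\theta^2<\beta_C$, $\sigma^2=\log d$ and $d$ large. The accuracy of every plain SMP network tends to $1/C$ with depth, *even if its inputs are the true classes*. With $C$ chunks and Gaussian features of any fixed strength $\varepsilon>0$, the accuracy exceeds $1-1/\theta^2$ at all large depths. Since $\beta_C\to\infty$, these two accuracies can be made arbitrarily close to $0$ and $1$.

## 5 Related Work

**Analysis of signed message passing.** Yan et al. (2022) study signs for two classes, and Liang et al. (2024) identify the multi-class difficulty. Bodnar et al. (2022) prove that one-dimensional sheaf diffusion cannot linearly separate three classes in its long-time limit. These results concern particular dynamics, whereas our lower bounds hold for all update maps and widths. Head-count lower bounds such as those of Rajaraman et al. (2026) concern the representation of functions by one attention layer.

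**Oversmoothing analysis.** Wu et al. (2023a) analyze linear convolution on the CSBM, and Wu et al. (2023b) treat positive attention. Baranwal (2026) shows that the Kesten–Stigum ratio governs the value of depth for a particular two-class classifier.

**Reconstruction thresholds.** Marked block models were studied by Heimlicher et al. (2012). Stephan and Massoulié (2020) reach their conjectured two-class threshold with scalar weights. The parameter $\rho$ extends that of Kesten and Stigum (1966), and versions of it appear in Coja-Oghlan et al. (2018) and Kunisky (2024). Theorem 2.4(c) and Lemma A.2 adapt the robust reconstruction theorem of Janson and Mossel (2004). The vector $A(\ell)m$ is the message of linearized belief propagation. What is new here is the threshold $\rho_1$ for nonlinear networks, the dependence on the number of chunks, and the depth trade-off.

**Restricted algorithms.** Jain et al. (2019) show that bounded memory shifts the reconstruction threshold. We leave memory unbounded and restrict the aggregator. Step 3 of our depth proof uses the Gaussian conditioning familiar from query lower bounds (Simchowitz et al., 2018; Celentano et al., 2020). Lemma A.1 follows the principle of Johnson and Barron (2004) that a nearly additive function of a sum is nearly linear; see also Johnson (2020). Our version is dimension-free and needs no Poincaré inequality.

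## 6 Conclusion

A single weighted sum is an information bottleneck that nonlinearity does not remove. In the worst case it costs a factor $C-1$ in signal-to-noise ratio, or a factor of order $C$ in depth, and $C$ chunks remove this cost.

Our results require large constant degree, and the gap requires informative edge marks. The positive results use the model parameters and do not address training. For $2\le\mathcal C<C$, the exact threshold in a general marked CSBM remains open.

## References

- Baranwal, A. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
- Bo, D., Wang, X., Shi, C., and Shen, H. Beyond low-frequency information in graph convolutional networks. *AAAI*, 2021.
- Bodnar, C., Di Giovanni, F., Chamberlain, B., Liò, P., and Bronstein, M. Neural sheaf diffusion. *NeurIPS*, 2022.
- Celentano, M., Montanari, A., and Wu, Y. The estimation error of general first order methods. *COLT*, 2020.
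- Coja-Oghlan, A., Efthymiou, C., Jaafari, N., Kang, M., and Kapetanopoulos, T. Charting the replica symmetric phase. *Comm. Math. Phys.*, 2018.
- Heimlicher, S., Lelarge, M., and Massoulié, L. Community detection in the labelled stochastic block model. arXiv:1209.2910, 2012.
- Jain, V., Koehler, F., Liu, J., and Mossel, E. Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*, 2019.
- Janson, S. and Mossel, E. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*, 2004.
- Johnson, O. Maximal correlation and the rate of Fisher information convergence in the central limit theorem. *IEEE Trans. Inf. Theory*, 2020.
- Johnson, O. and Barron, A. Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields*, 2004.
- Kesten, H. and Stigum, B. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
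- Kunisky, D. Low coordinate degree algorithms II. arXiv:2412.21155, 2024.
- Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- Liang, L., Kim, S., Shin, K., Xu, Z., Pan, S., and Qi, Y. Sign is not a remedy: Multiset-to-multiset message passing for learning on heterophilic graphs. *ICML*, 2024.
- Rajaraman, R., Sundaram, R., and Tesfaye, A. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
- Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- Stephan, L. and Massoulié, L. Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408, 2020.
- Wu, X., Chen, Z., Wang, W., and Jadbabaie, A. A non-asymptotic analysis of oversmoothing in graph neural networks. *ICLR*, 2023a.
- Wu, X., Ajorlou, A., Wu, Z., and Jadbabaie, A. Demystifying oversmoothing in attention-based graph neural networks. *NeurIPS*, 2023b.
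- Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.
- Yan, Y., Hashemi, M., Swersky, K., Yang, Y., and Koutra, D. Two sides of the same coin: Heterophily and oversmoothing in graph convolutional neural networks. *ICDM*, 2022.

## A Proofs

Norms of functions and random variables are $L^2$ norms. The symbol $o(1)$ refers to $d\to\infty$. In the lower bounds, all error terms are uniform over networks.

### A.1 Standard Facts

**(F1)** Processing an observation can only decrease $X$. If $S$ is a function of $H$, then projection onto the linear functions of $S$ gives
$$X(H)\succeq\mathbb E[\phi_yS^\top]\,\mathbb E[SS^\top]^{+}\,\mathbb E[S\phi_y^\top].$$

**(F2)** For every function $f$, we have $\mathbb E|\phi_y-f(H)|^2=n-I(H)+\mathbb E|f-m|^2$, and $|m|\le\sqrt n$. Suppose two laws of $(y,H)$ are at total variation distance $\delta$. Taking $f$ to be each posterior mean in turn shows that the values of $I$ differ by $O(\delta)$. It also shows that the posterior means differ by $O(\sqrt\delta)$ in $L^2$ of either law.

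**(F3)** Let $M=\sum_ta_t^\top\xi_t$, with independent standard Gaussians $\xi_t$ and predictable $a_t$. Suppose $\langle M\rangle=\sum_t|a_t|^2\le q$. For real $z$, the variable $\mathcal E(z)=\exp(zM-z^2\langle M\rangle/2)$ is the likelihood ratio for shifting each $\xi_t$ by $za_t$. For complex $z$, we have $|\mathcal E(z)|^2=\mathcal E(2\operatorname{Re}z)e^{|z|^2\langle M\rangle}$. This and Cauchy's estimate give
$$\|\mathcal E(z)\|\le e^{|z|^2q/2},\qquad\|\mathcal E^{(j)}(0)\|\le j!\sqrt e\,q^{j/2}.$$

**(F4)** Let $\Pi$ be a Poisson process with finite intensity $\nu$. Then $\hat\Pi(f)=\sum_{\omega\in\Pi}f(\omega)-\int f\,d\nu$ has variance $\|f\|^2$. For bounded $F$, put $D(\omega)=\mathbb E[F(\Pi+\delta_\omega)-F(\Pi)]$. Mecke's formula gives $\mathbb E[F\hat\Pi(f)]=\int Df\,d\nu$, and so $\|D\|^2\le\operatorname{Var}F$. The derivative of $\mathbb EF$ with respect to the intensity, in a direction $\nu'$, is $\int D\,d\nu'$ (Last and Penrose, 2017, Chapters 4 and 19).

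**(F5)** If $\|w\|_{L^2(\mu)}=1$, then Cauchy–Schwarz gives $\|\mathbb E[wA]\|_{\rm op}\le\sqrt{\rho_1}$. Summing over an orthonormal basis of a subspace $V\subset L^2(\mu)$ of dimension at most $r$ gives, for every $m\in\mathbb R^n$,
$$\|P_V(A(\cdot)m)\|^2\le r\rho_1|m|^2 .$$
Here the projection $P_V$ acts on each coordinate. If $\mathbb EA=0$, the bound still holds after the constants are added to $V$.

### A.2 Proof of Proposition 2.3

By edge reversal, $\Phi$ is self-adjoint. It preserves the positive semidefinite cone, so $|\langle X,\Phi X\rangle|\le\langle|X|,\Phi|X|\rangle$. Hence $\Phi(X_*)=\rho X_*$ for some $X_*\succeq0$ with $\|X_*\|_F=1$.

(a) We have $\rho_1=\max\langle uu^\top,\Phi(u'u'^\top)\rangle\le\rho$. Diagonalizing $X_*$ gives $\rho=\langle X_*,\Phi X_*\rangle\le\rho_1(\operatorname{tr}X_*)^2\le n\rho_1$.

(b) The permutations act orthogonally, irreducibly and nontrivially on $\mathbb R^n$. So $\mathbb EA=0$. The symmetric matrix $\Phi(X)$ commutes with the action, so $\Phi(X)=\theta^2\operatorname{tr}(X)\,\mathrm{Id}/n$. Both values follow.

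(c) If $A(\ell)=a(\ell)A_0$, both parameters equal $\mathbb E[a^2]\,\|A_0\|_{\rm op}^2$. Conversely, let $\rho_1=\rho$, with maximizers $u,u'$. Equality in Cauchy–Schwarz gives $\Phi(u'u'^\top)=\rho uu^\top$ and $\Phi(uu^\top)=\rho u'u'^\top$. So every $A(\ell)$ maps $u'$ into $\mathbb Ru$ and $u$ into $\mathbb Ru'$. ∎

### A.3 Two Lemmas on Information

**Lemma A.1 (Noisy sums retain only linear statistics).** Let $\Pi$ be a Poisson process whose intensity $\nu$ has mass at most $2d$. Let $|U|\le1$, $\sigma\ge1$ and $Z=\sum_{\omega\in\Pi}U(\omega)+\sigma\xi$. Put
$$\eta=1/\sigma+600\sqrt{2d}\,e^{-\sigma^2}.$$
For bounded $g$ with $\operatorname{Var}g(Z)\le1$, let $D_g(\omega)=\mathbb Eg(Z+U(\omega))-\mathbb Eg(Z)$. Then there is a vector $c$ such that, in $L^2(\nu)$,
$$\|D_g\|\le1,\qquad\|D_g-c^\top U\|\le\eta.\tag{3}$$
Consequently, if $P$ projects onto a closed subspace of $L^2(\nu)$ containing the coordinates of $U$, then for all $f\in L^2(\nu)$,
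$$\|\mathbb E[\hat\Pi(f)\mid Z]\|\le\|Pf\|+\eta\|f\|.\tag{4}$$

*Proof.* Assume $\mathbb Eg(Z)=0$. Let $G(\xi)=\mathbb E[g(Z)\mid\xi]$, so that $\|G\|\le1$. Put
$$\Delta(\omega)=\|G(\xi+U(\omega)/\sigma)-G(\xi)\|.$$
Apply (F4) with $\xi$ fixed, and then average over $\xi$. This gives $\int\Delta^2d\nu\le1$. Since $|D_g|\le\Delta$, the first bound follows.

Fix $\omega$, and put $u=U(\omega)/\sigma$. Define the entire function
$$\varphi(z)=\mathbb E\big[G(\xi)e^{zu^\top\xi-z^2|u|^2/2}\big].$$
For real $z$, it equals $\mathbb EG(\xi+zu)$. Thus $D_g(\omega)=\varphi(1)-\varphi(0)$. Also $\varphi'(0)=c^\top U(\omega)$, where $c=\mathbb E[G(\xi)\xi]/\sigma$ does not depend on $\omega$.

The function $\varphi(1+z)-\varphi(z)$ is given by the same formula with $G(\xi+u)-G(\xi)$ in place of $G(\xi)$. The $k$-th Hermite polynomial has norm $\sqrt{k!}$. Together with (F3), this gives
$$|\varphi^{(k)}(1)-\varphi^{(k)}(0)|\le\sigma^{-k}\sqrt{k!}\,\Delta(\omega),\qquad|\varphi(z)|\le e^{|z|^2/(2\sigma^2)}.$$

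Let $b_k$ be the $k$-th Bernoulli polynomial divided by $k!$, so that $|b_k|\le4(2\pi)^{-k}$ on $[0,1]$. With $p=\lfloor\sigma^2\rfloor$, the Euler–Maclaurin formula reads
$$\varphi(1)-\varphi(0)-\varphi'(0)=\sum_{k=1}^p(-1)^{k-1}b_k(1)\big(\varphi^{(k)}(1)-\varphi^{(k)}(0)\big)+(-1)^p\int_0^1b_p\,\varphi^{(p+1)}.$$
For $k\le p$, we have $k!\le\sigma^{2(k-1)}$. So the sum is at most $\frac4{2\pi-1}\Delta/\sigma\le\Delta/\sigma$ in absolute value. Cauchy's estimate on circles of radius $p+1$ gives $|\varphi^{(p+1)}|\le e^{(p+2)^2/(2p)}\le e^{p/2+4}$ on $[0,1]$. So the integral is at most $4e^4(\sqrt e/(2\pi))^p\le600e^{-\sigma^2}$ in absolute value. Taking the $L^2(\nu)$ norm proves (3).

Finally, (F4) gives
$$\mathbb E[g(Z)\hat\Pi(f)]=\langle D_g,Pf\rangle+\langle D_g-c^\top U,f-Pf\rangle\le\|Pf\|+\eta\|f\|.$$
The supremum over $g$ gives (4). ∎

**Lemma A.2 (Weak observations).** Suppose that, given $y=a$, the observation $H$ has density $R_a=1+\phi_a^\top S+e_a$ with respect to a law $\mathbb P_0$. Suppose $\|S\|=O(\tau)$ and $\|e_a\|=O(\tau^2)$ under $\mathbb P_0$, with $0<\tau\le1$. Then
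$$X(H)\preceq\mathbb E_0[SS^\top]+O(\tau^{8/3})\,\mathrm{Id}.$$

*Proof.* Let $\bar R$ be the average of the $R_a$. In $L^2(\mathbb P_0)$, we have $\bar R=1+O(\tau^2)$ and $\bar Rm=S+O(\tau^2)$. For a unit vector $u$, we have $u^\top Xu=\mathbb E_0[\bar R(u^\top m)^2]$.

Put $\delta=\tau^{2/3}/2$. The event $\bar R\ge1-\delta$ contributes at most
$$(1+2\delta)\,\mathbb E_0(\bar R\,u^\top m)^2=\mathbb E_0(u^\top S)^2+O(\delta\tau^2+\tau^3).$$
Its complement contributes at most $n\,\mathbb P_0(\bar R<1-\delta)=O(\tau^4/\delta^2)$. ∎

### A.4 Proof of Theorem 2.4(a)–(c)

**One layer.** Let $h$ be a layer-$k$ state, and let $X_k=X(h)$. Given class $b$, its law has density $1+\phi_b^\top m(h)$ with respect to its marginal law. Average over the classes of the neighbors. Given $y_i=a$, the pairs $(\ell_{ij},h_j)$ then form a Poisson process $\Pi$ with intensity $(1+s_a)\nu$, where
$$\nu=d\cdot\mu\otimes\operatorname{Law}(h),\qquad s_a=\phi_a^\top s,\qquad s(\ell,h)=A(\ell)m(h)/\sqrt d.\tag{5}$$
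We have $\int s\,d\nu=0$, $\int ss^\top d\nu=\Phi(X_k)$ and $\|s\|^2\le n\rho_1I_k$.

Under $\mathbb P_0$, let $\Pi$ have intensity $\nu$. The likelihood ratio $R_a=\prod_{\omega\in\Pi}(1+s_a(\omega))$ satisfies $\mathbb E_0R_a^2=e^{\|s_a\|^2}$ and $\mathbb E_0[R_a\hat\Pi(s_a)]=\|s_a\|^2$. Hence
$$\|R_a-1-\hat\Pi(s_a)\|^2=e^{\|s_a\|^2}-1-\|s_a\|^2=O(I_k^2).$$
Condition on the aggregate $Z$, and apply Lemma A.2 with $\tau^2=I_k\le1$. This gives
$$X_{k+1}\preceq\mathbb E_0[SS^\top]+O(I_k^{4/3})\,\mathrm{Id},\qquad S=\mathbb E_0[\hat\Pi(s)\mid Z].\tag{6}$$

**Part (c).** By Jensen's inequality, $\mathbb E_0[SS^\top]\preceq\Phi(X_k)$. So
$$\|X_{k+1}\|_F\le\rho\|X_k\|_F+O(\|X_k\|_F^{4/3}),$$
which is at most $\lambda\|X_k\|_F$ when $X_k$ is small. Induct, using $\|X\|_F\le\operatorname{tr}X\le\sqrt n\|X\|_F$.

**Part (a).** Let $V_h\subset L^2(\mu)$ be the span of the $w_t(\cdot,h)$, together with the constants if $\mathbb EA=0$. Let $P$ act as $P_{V_h}$ for each fixed $h$. This is an orthogonal projection in $L^2(\nu)$, and its range contains the coordinates of $U$. By (F5), $\|Ps\|^2\le r\rho_1I_k$. Applying (4) to each coordinate of $s$ in (6) gives
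$$I_{k+1}\le(\sqrt r+\eta\sqrt n)^2\rho_1I_k+O(I_k^{4/3}).$$
Since $\sigma^2\ge\log d$, we have $\eta=o(1)$. The claim follows by induction.

**Part (b).** There are finitely many marks, so $s_a$ and $Ps_a$ are uniformly $O(d^{-1/2})$. Consider the intensities
$$\big(1+Ps_a+t(s_a-Ps_a)\big)\nu,\qquad0\le t\le1.$$
For large $d$, they lie between $\nu/2$ and $2\nu$. Let $0\le g\le1$. Apply (F4) and (3) at the intensity with parameter $t$. Since $s_a-Ps_a$ is orthogonal in $L^2(\nu)$ to the coordinates of $U$,
$$\Big|\frac{d}{dt}\mathbb E_tg(Z)\Big|=\Big|\int(D_g-c^\top U)(s_a-Ps_a)\,d\nu\Big|\le\sqrt2\,\eta\|s_a\|=o(1).$$
By (F1) and (F2), $I_{k+1}\le I(\Pi')+o(1)$, where $\Pi'$ has intensity $(1+Ps_a)\nu$ given class $a$.

The Shannon information between $y$ and $\Pi'$ is at most the average relative entropy with respect to $\mathbb P_0$. That average is
$$\frac1C\sum_a\int\big[(1+Ps_a)\log(1+Ps_a)-Ps_a\big]d\nu=\tfrac12\|Ps\|^2+o(1).$$
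The ratio
$$\frac{z\log z-z+1}{(z-1)^2}=\int_0^1\frac{1-t}{1+t(z-1)}\,dt$$
decreases in $z$. It equals $1/2$ at $z=1$ and $\beta_C/(2n)$ at $z=C$. Taking $z=Cq_a\le C$, with $q$ the posterior, shows that the Shannon information is at least $\beta_CI(\Pi')/(2n)$. Therefore
$$I_{k+1}\le\frac{nr\rho_1}{\beta_C}I_k+o(1).$$
For large $d$, the information falls below $\varepsilon_0$ after a bounded number of layers. Since $r\rho_1<\beta_C/n\le1$, part (a) applies from then on. ∎

### A.5 Proof of Theorem 3.1 and Theorem 2.4(d)

For $\Gamma\succeq0$, let $\Psi(\Gamma)=\Gamma(\mathrm{Id}+\Gamma)^{-1}$. This map is monotone in the semidefinite order, and $\Psi(\Gamma+t\,\mathrm{Id})\preceq\Psi(\Gamma)+t\,\mathrm{Id}$ for $t\ge0$.

**Lemma A.3 (Perturbed power iteration).** Let $L$ be a linear map on symmetric matrices that preserves the positive semidefinite cone and has operator norm $\lambda>1$ for $\|\cdot\|_F$. Put $L_k=L$ for odd $k$ and $L_k=L^*$ for even $k$. Let $[X]$ be the norm of the projection of $X$ onto the top eigenspace of $L^*L$. For all $\alpha,\delta>0$, there is $\kappa>0$ with the following property. If
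$$0\preceq X_k\preceq\mathrm{Id},\qquad[X_0]\ge\alpha,\qquad X_k+\kappa\,\mathrm{Id}\succeq\Psi(L_kX_{k-1}),$$
then $\liminf_k\operatorname{tr}X_k\ge1-1/\lambda-\delta$.

*Proof.* We may assume $\alpha+\delta<1-1/\lambda$. Put $T_k=L_k\cdots L_1$. Then $\lambda^{-k}\|T_kX\|_F\to[X]$, uniformly on bounded sets. In particular, the seminorm $[\cdot]$ is monotone on the cone.

Let $Y_0=X_0$ and $Y_k=\Psi(L_kY_{k-1})$. Since $\Psi(\Gamma)\succeq\Gamma/(1+\|\Gamma\|_F)$, induction gives
$$Y_k\succeq\frac{T_kX_0}{1+\sum_{j=1}^k\|T_jX_0\|_F}.$$
The Frobenius norm of the right side tends to $1-1/\lambda$. So does its seminorm $[\cdot]$ along even $k$. Both limits are uniform over admissible $X_0$. Fix an even $k_0$ from which on both quantities exceed $1-1/\lambda-\delta/2$.

The two properties of $\Psi$ give $X_k+O(\kappa)\,\mathrm{Id}\succeq Y_k$ for $k\le2k_0$. For small $\kappa$, it follows that $\operatorname{tr}X_k\ge1-1/\lambda-\delta$ for $k_0\le k\le2k_0$, and that $[X_{k_0}]\ge\alpha$. Restart the argument at each multiple of $k_0$. ∎

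**Proof of Theorem 3.1.** Let $Z_{t,T}$ be coordinate $T$ of chunk $t$, and put $P_T=E_T^\top E_T$. By (2), $\sum_t\psi_tw_t=\gamma E_TA(\ell)m$. So the receiver can compute
$$S=\frac1{\gamma\sqrt d}\sum_{t,T}E_T^\top\psi_tZ_{t,T}=\frac1{\sqrt d}\sum_jP_{T_j}A(\ell_{ij})m_j+\text{noise}.$$
The noise has covariance $\kappa\,\mathrm{Id}$, with $\kappa=O(\sigma^2/d)=o(1)$.

Put $\Gamma=\frac rn\Phi(X_k)$. Each $P_T$ commutes with $\Phi(X_k)$, and $\mathbb EP_T=\frac rn\mathrm{Id}$. By (5), the mean of $S$ given class $a$ is $\Gamma\phi_a$. Its conditional covariance, averaged over $a$, is $\Gamma+\kappa\,\mathrm{Id}$. By (F1),
$$X_{k+1}\succeq\Gamma(\Gamma+\Gamma^2+\kappa\,\mathrm{Id})^{+}\Gamma\succeq\Psi(\Gamma)-\kappa\,\mathrm{Id}.$$
Apply Lemma A.3 with $L=\frac rn\Phi$. Here $[X_0]>0$, because $X_0\succ0$ gives $\langle X_0,X_*\rangle>0$.

In the permutation model, $\Gamma=\lambda t_k\mathrm{Id}$ with $t_k=I_k/n$. Hence
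$$t_{k+1}\ge\frac{\lambda t_k}{1+\lambda t_k}-\kappa,\tag{7}$$
and the scalar case of Lemma A.3 gives the second claim. ∎

**Proof of Theorem 2.4(d).** Let $u,u'$ attain $\rho_1$. Put $w(\ell)=u^\top A(\ell)u'/\sqrt{\rho_1}$ and $B=\mathbb E[wA]$. By (F5), $\|B\|_{\rm op}=u^\top Bu'=\sqrt{\rho_1}$. Use the weight $w(\ell)$ in odd layers and $w(\bar\ell)$ in even layers. Correspondingly, put $B_k=B$ or $B_k=B^\top$.

The states are scalars with mean $0$, variance $1$ and absolute value at most $4b$, for a large constant $b$. Let $c_k=\mathbb E[h^k\phi_y]$. Then $|c_k|^2\le\min(1,I_k)$. Take $h^0$ to be the standardization of $u'^\top m(x)$, so that $u'^\top c_0>0$.

Scale the messages by a constant so that they have norm at most one. Undoing this scaling, the receiver obtains $S=d^{-1/2}\sum_jw_jh_j$ plus noise of variance $o(1)$. By (5) and the Berry–Esseen theorem, the law of $S$ given class $a$ is within $o(1)$ of $\mathcal N(\phi_a^\top B_kc_{k-1},1)$ in Kolmogorov distance, uniformly in $k$.

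Let the next state be $S$ clipped to $[-b,b]$ and then standardized. Choose $b$ large, and then $d$ large. The new state is again bounded by $4b$. Moreover, $c_k$ is arbitrarily close to $B_kc_{k-1}/\sqrt{1+|B_kc_{k-1}|^2}$, uniformly in $k$. So the matrices $c_kc_k^\top$ satisfy the hypotheses of Lemma A.3 with $L(X)=BXB^\top$, $\lambda=\rho_1$ and arbitrarily small $\kappa$. ∎

### A.6 Proof of Theorem 2.5

Let $J_k=I(h_o^0,\dots,h_o^k)$ be the information in the history of the root $o$, and put $J_k=0$ for $k<0$. Fix $k$ and an integer $L\ge0$. Define
$$G_k=n\varepsilon+\theta^2J_{k-L-1}+2Lr\rho_1J_{k-1}.$$
We show that, when $G_k$ is below a constant depending on $C$,
$$J_k\le G_k+O(G_k^{4/3})+o(1).\tag{8}$$
In words, the root may learn all that its neighbors knew $L+1$ layers ago, but only a small part of what they have learned since.

**Step 1: Neighbors as response functions.** Fix all randomness in the subtree of a child of $o$. If the states of $o$ are forced to be a sequence $\mathbf h$, then the child's history $H$ through layer $k-1$ is a causal function of $\mathbf h$. The child's *type* $\omega$ consists of its mark $\ell$, its class $b$ and this function. There are finitely many types.

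Given $y_o=a$, the numbers $N_\omega$ of children of each type are independent Poisson variables with means $\nu_\omega(1+s_a(\omega))$. Here $\nu$ has mass $d$, $s_a=\phi_a^\top s$, and now $s(\omega)=A(\ell)\phi_b/\sqrt d$. The aggregates of the root are
$$Z^t=\sum_\omega N_\omega U_t(\omega;\mathbf h)+\sigma\xi^t,$$
where $U_t(\omega;\mathbf h)$ depends only on the root's states before layer $t$. This recursion makes sense for any real vector $(N_\omega)$.

**Step 2: Gaussian replacement.** Let $p(N)$ be the probability, for a fixed vector $N$ and class $a$, that the root's history lies in a given set. Increasing $N_\omega$ by $z$ has the same effect as shifting each $\xi^t$ by the predictable vector $zU_t(\omega;\mathbf h)/\sigma$. By (F3),
$$|\partial_\omega^jp|\le j!\sqrt e\,(\sqrt k/\sigma)^j.$$

Replace each $N_\omega$ by a Gaussian with the same mean and with variance $\nu_\omega$. To bound the error, write both variables as sums of many independent identically distributed pieces, and exchange the pieces one at a time. As the number of pieces tends to infinity, Taylor's formula bounds the total change in $\mathbb Ep$ by
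$$\sum_\omega\nu_\omega\Big(\tfrac12|s_a|\sup|\partial_\omega^2p|+\tfrac16(1+s_a)\sup|\partial_\omega^3p|\Big)=O\Big(\frac{k\sqrt d}{\sigma^2}+\frac{k^{3/2}d}{\sigma^3}\Big)=o(1).$$
By (F2), the replacement changes $J_k$ by $o(1)$.

**Step 3: The Gaussian experiment.** Write the Gaussian counts as $\nu_\omega+\sqrt{\nu_\omega}W_\omega$, and put $W(f)=\sum_\omega\sqrt{\nu_\omega}f(\omega)W_\omega$. Let $P_{\mathbf h}$ be the projection in $L^2(\nu)$ onto the span of the coordinates of $U_1(\cdot;\mathbf h),\dots,U_k(\cdot;\mathbf h)$.

Reveal $x_o$ and the root's noise and private randomness. Then orthonormalize the coordinates of the $U_t$ in order of use, and reveal $W(e)$ for each new basis vector $e$. These data determine the root's history, and each $e$ is determined by the data before it. Given those data and the class $a$, the value $W(e)$ has law $\mathcal N(\langle e,s_a\rangle,1)$.

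Under $\mathbb P_0$, let $x_o$ and $W$ be standard Gaussian. The likelihood ratio of the data is $\exp(M_a-\langle M_a\rangle/2)$, where
$$M_a=\phi_a^\top S,\qquad S=\sqrt\varepsilon\,x_o+\sum_e\langle e,s\rangle W(e).$$
Put $\tau^2=n\varepsilon+\max_{\mathbf h}\|P_{\mathbf h}s\|^2$. Then $\mathbb E_0|S|^2\le\tau^2$ and $\langle M_a\rangle\le n\tau^2$. For small $\tau$, (F3) shows that the likelihood ratio is $1+\phi_a^\top S+O(\tau^2)$ in $L^2$. Lemma A.2 gives $J_k\le\tau^2+O(\tau^{8/3})+o(1)$. So (8) follows once we prove, for each fixed $\mathbf h$,
$$\|P_{\mathbf h}s\|^2\le\theta^2J_{k-L-1}+2Lr\rho_1J_{k-1}+o(1).\tag{9}$$

**Step 4: Old and recent layers.** Let $\mathbb P$ be the law of $(\ell,b,H)$ under $\nu/d$, with the root forced to $\mathbf h$. Let $\mathbb P^\circ$ be the law when the root's messages to the child are deleted. Under $\mathbb P^\circ$, the mark is independent of $(b,H)$, and $(b,H)$ is distributed as the class and history of the root of the original tree.

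The deleted messages shift the child's noise vectors predictably, by at most $1/\sigma$ each. By (F3), the total variation distance between $\mathbb P$ and $\mathbb P^\circ$ is at most $(e^{k/\sigma^2}-1)^{1/2}=o(1)$.

Let $H_-$ be the part of $H$ through layer $k-L-1$, which may be empty. Let $m(H)$ and $m_-(H_-)$ be the posterior means under $\mathbb P^\circ$. Their squared norms under $\mathbb P^\circ$ are $J_{k-1}$ and $J_{k-L-1}$. By (F2), they are within $o(1)$ in $L^2(\mathbb P)$ of $\mathbb E[\phi_b\mid\ell,H]$ and $\mathbb E[\phi_b\mid\ell,H_-]$, respectively.

We have $\|P_{\mathbf h}s\|=\sup\mathbb E[f^\top A\phi_b]$. The supremum is over $\mathbb R^n$-valued functions $f(\ell,H)$ with coordinates in the range of $P_{\mathbf h}$ and with $\mathbb E|f|^2\le1$. Fix such an $f$, and put $\bar f=\mathbb E[f\mid\ell,H_-]$. Then
$$\mathbb E[f^\top A\phi_b]=\mathbb E[\bar f^\top Am_-]+\mathbb E[(f-\bar f)^\top Am]+o(1).\tag{10}$$
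Since $A/\theta$ is orthogonal, the first term is at most $\theta\sqrt{J_{k-L-1}}\,\|\bar f\|+o(1)$.

For the second term, let $H'$ be a conditionally independent copy of $H$ given $(\ell,H_-)$. Put $\delta f=f(\ell,H)-f(\ell,H')$ and $\delta m=m(H)-m(H')$. The second term equals $\frac12\mathbb E[\delta f^\top A\,\delta m]$, and $\mathbb E|\delta f|^2=2\|f-\bar f\|^2$.

The messages of layers $t\le k-L$ depend only on $(\ell,H_-)$, so they cancel in $\delta f$. At most $L$ layers remain. Fix $H,H'$ with the same $H_-$. As functions of $\ell$, all coordinates of $\delta f$ then lie in the span of the constants and at most $2Lr$ weight functions. By (F5),
$$|\mathbb E_\mu[\delta f^\top A\,\delta m]|\le\sqrt{2Lr\rho_1}\,|\delta m|\,\|\delta f\|_{L^2(\mu)}.\tag{11}$$

It remains to handle the weak dependence between $\ell$ and $(H,H')$. Let $\Lambda_\ell$ be the law of $(H,H')$ given $\ell$, and let $\Lambda^\circ$ be its analogue under $\mathbb P^\circ$. Conditional resampling increases total variation distance by a factor of at most three, and the set of marks is fixed. So the pointwise minimum $\Lambda$ of $\Lambda^\circ$ and all the $\Lambda_\ell$ has mass $1-o(1)$.

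Since $A\,\delta m$ is bounded, Cauchy–Schwarz shows that the measures $\Lambda_\ell-\Lambda$ contribute $o(1)$ to $\mathbb E[\delta f^\top A\,\delta m]$. Integrate (11) against $\Lambda$ and apply Cauchy–Schwarz, using
$$\int|\delta m|^2d\Lambda\le2J_{k-1},\qquad\int\|\delta f\|_{L^2(\mu)}^2d\Lambda\le2\|f-\bar f\|^2.$$
The second term of (10) is therefore at most $\sqrt{2Lr\rho_1J_{k-1}}\,\|f-\bar f\|+o(1)$. Since $\|\bar f\|^2+\|f-\bar f\|^2\le1$, this proves (9), and hence (8).

**Step 5: Solving the recursion.** Here $\theta^2=9$ and $\rho_1=9/n$. Take $L=\lfloor n/(72r)\rfloor$, so that $2Lr\rho_1\le1/4$. When $G_k$ is small and $d$ is large, (8) gives $J_k\le2G_k$. Since $J_{k-1}\le J_k$, it follows that
$$J_k\le4n\varepsilon+36J_{k-L-1}.$$
For $k\le\frac n{600r}\log\frac1\varepsilon$, induction gives
$$J_k\le4n\varepsilon\sum_{i=0}^{\lfloor k/(L+1)\rfloor}36^i\le5n\varepsilon\cdot36^{72rk/n}\le5n\sqrt\varepsilon .$$
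If $\varepsilon\le\varepsilon_0(C)$, this bound keeps $G_{k+1}$ small, as the induction requires. The range of $k$ does not depend on $d$, so one lower bound on $d$ serves all steps. The theorem follows from (1). ∎

### A.7 Proof of Theorem 3.2

Each node draws a uniform color in $\mathbb Z/3\mathbb Z$. A message is set to zero unless the sender's color is the receiver's color plus one. No edge is then used in both directions. The nodes that influence the root form the tree of the directed permutation model, with degree $d/3$ and $\theta^2=3$.

Group the layers into rounds of length $\lceil n/r\rceil$. In each layer of a round, use up to $r$ coordinates of $A(\ell)m_j/(3\sqrt n)$ as weights on fixed orthonormal value vectors. The receiver stores the sums. At the end of the round, it has the statistic $S$ from the proof of Theorem 3.1, with $P_T=\mathrm{Id}$ and $\kappa=o(1)$. It then replaces $m$ by its posterior mean given these sums.

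To keep the state set finite, round the features and the stored sums to a finite grid. By martingale convergence, a sufficiently fine and large grid loses only $o(1)$ information. So (7) holds for each round, with $\lambda=3$ and $\kappa=o(1)$. By (F1), $t_0\ge\varepsilon/(1+\varepsilon)-o(1)$.

Without the $o(1)$ terms, the solution of the recursion satisfies
$$\frac1{t_k}-\frac32=3^{-k}\Big(\frac1\varepsilon-\frac12\Big).$$
Hence, for large $d$, we have $t_k>1/2$ after $\lceil\log_3(2/\varepsilon)\rceil$ rounds. By (1), the accuracy is at least $(1+n/2)/C=\frac12+\frac1{2C}$. ∎
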